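\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{trule}{Rule}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Obnoxious Facility Location Problems: Nearly Tight Bounds for Strategyproof Mechanisms Maximizing the Minimum Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider placing one obnoxious facility on the segment $[0,1]$ for $n$ agents with private locations, where the utility of an agent is their distance to the facility. The goal is to maximize the expected minimum utility with a mechanism that is strategyproof in expectation. The best achievable approximation ratio was known to lie between a constant and $O(\sqrt n)$. We show that it is $(\log n)^{3/2}$, up to a factor $O(\log\log n)$ in each direction. We give a randomized strategyproof mechanism with ratio $O(\log^{3/2}n\cdot\log\log n)$, and we prove that every randomized strategyproof mechanism has ratio $\Omega(\log^{3/2}n/\log\log n)$. In particular, a constant approximation is impossible.
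\end{abstract}

\section{Introduction}

Facility location is a basic model for approximate mechanism design without money \cite{PT}. A planner chooses a location on the basis of the agents' reports. The question is how much of the optimal objective must be given up so that nobody gains by lying.

\paragraph{Obnoxious Facility Location Problems.}
For a facility such as a landfill, every agent wants the chosen location to be far away. On a segment, deterministic strategyproof mechanisms can use at most two locations \cite{IN,FS}. This suffices for a constant approximation of the total utility \cite{CYZ}. It does not protect the worst-off agent, since there may be an agent at each of the two locations. The deterministic ratio for the minimum utility is therefore unbounded \cite{FS}.

\paragraph{Mechanism Design for the Minimum Utility.}
The egalitarian problem is thus a problem about randomization. Feigenbaum and Sethuraman \cite{FS} proved an asymptotic lower bound of $3/2$. Chan, Lin and Wang \cite{CLW}, in their study of $L_p$-aggregated objectives, showed that a uniformly random location is an $O(\sqrt n)$-approximation. Among their bounds for social utilities, this is the only gap that grows with $n$. Their mechanism ignores the reports, which leaves two questions. Can a strategyproof mechanism use the reports to find a large empty stretch of the segment? If so, can it achieve a constant ratio?

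\subsection{Our Contributions}

The answers are yes and no, respectively. For one facility on $[0,1]$ and mechanisms that are strategyproof (SP) in expectation, we show that the optimal ratio for the expected minimum utility is $(\log n)^{3/2+o(1)}$. Table~\ref{tab} gives the bounds, which differ by a factor $O((\log\log n)^2)$.

\begin{table}[h]
\centering
\caption{Ratios of randomized SP mechanisms for the minimum utility as $n\to\infty$.}\label{tab}
\begin{tabular}{lll}
\toprule
 & \textit{Lower bound} & \textit{Upper bound}\\
\midrule
Earlier work & $3/2$ \cite{FS} & $O(\sqrt n)$ \cite{CLW}\\
This paper & $\Omega(\log^{3/2}n/\log\log n)$ & $O(\log^{3/2}n\cdot\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Upper Bound.}
We modify the uniform lottery so that it has an atom at a target point, in such a way that agents to the left of the target are indifferent to the change. We guess the length of the longest gap between agents, which costs a factor $O(\log n)$. If at most $2^r$ gaps have about this length, a left-to-right scan loses a further factor $O(r)$. If there are more, their positions become partly predictable, and betting on them loses a factor of about $(\log n)/r$. Taking $r$ near $\sqrt{\log n}$ gives Theorem~\ref{thm:up}. This mechanism is SP; we do not claim that it is group strategyproof.

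\paragraph{Lower Bound.}
Theorem~\ref{thm:low} holds for all SP mechanisms, and hence also for group strategyproof ones. It assumes neither anonymity nor continuity. We start from a dense profile and open gaps by moving agents away. A random tree of gaps of depth $\Theta(\sqrt{\log n})$ shows that a $\rho$-approximation must devote probability $\Omega(\sqrt{\log n}/\rho)$ to a single scale of gap lengths. We then show that these probabilities add up over $\Omega(\log n/\log\log n)$ scales.

\paragraph{Outline.}
Section~\ref{sec:pre} gives the model and the mechanism and proves strategyproofness. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds.

\subsection{Related Work}

\paragraph{Obnoxious Facility Location.}
Cheng, Yu and Zhang \cite{CYZ} introduced approximation into this model, and Ye, Mei and Zhang \cite{YMZ} treated the sum of squared utilities. The works closest to ours are \cite{FS,CLW}. We know of no published superconstant lower bound for the minimum utility in this model. Li, Plaxton and Sinha \cite{LPS} study an egalitarian objective when locations are public and only the aversion to a facility is private. Lam et al.\ \cite{Lam} consider the minimum of the expected utilities, for which an optimal SP mechanism exists. We consider the expectation of the minimum, as do \cite{FS,CLW}. Barak and Talgam-Cohen \cite{BT} compare these two conventions for a desirable facility.

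\paragraph{Techniques.}
Guessing a scale at random is the classify-and-select method \cite{ABFR}. Describing a lottery by its expected-distance function is standard in one-dimensional potential theory \cite{CW}. Our betting rule is similar in spirit to prediction at a random scale \cite{Dru}. The lower bound hides one agent among many randomly placed ones, as in large-market arguments \cite{AB}. Ma and Peng \cite{MP} use blocks of co-located agents in a lower bound for two desirable facilities. Our proofs do not rely on results from these papers.

\section{Preliminaries}\label{sec:pre}

Each of $n$ agents has a private location $x_i\in[0,1]$. A \emph{randomized mechanism} $f$ maps a reported profile $\mathbf x=(x_1,\dots,x_n)$ to a lottery over $[0,1]$. It is \emph{strategyproof} (SP) if, for all $\mathbf x$, $i$ and $x_i'$,
\[
\E_{Y\sim f(\mathbf x)}|x_i-Y|\ \ge\ \E_{Y\sim f(x_i',\mathbf x_{-i})}|x_i-Y|.
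\]
We write $\log=\log_2$, $t_+=\max(t,0)$, and $\Lambda=\lceil\log(n+1)\rceil+2$.

\subsection{The Minimum Utility Objective}

Let $\OPT(\mathbf x)=\max_{y\in[0,1]}\min_i|x_i-y|$ and $\ALG(\mathbf x)=\E_{Y\sim f(\mathbf x)}\min_i|x_i-Y|$. The mechanism is a \emph{$\rho$-approximation} if $\OPT(\mathbf x)\le\rho\,\ALG(\mathbf x)$ for all $\mathbf x$.

The \emph{utility curve} of a lottery is $U(t)=\E|t-Y|$. It is convex and $1$-Lipschitz. Across an interval $(s,t)$ its slope rises by $2\Pr[s<Y<t]$. Moreover,
\begin{equation}\label{eq:tent}
\E\big[\min(Y-s,\,t-Y)_+\big]=\frac{U(s)+U(t)}2-U\Big(\frac{s+t}2\Big).
\end{equation}
If $s$ and $t$ are the locations of consecutive agents, this is the contribution of $(s,t)$ to $\ALG$.

\subsection{An SP Mechanism}

For a \emph{target} $z\in[0,1]$, define the lottery $\pi_z$ as follows. Draw a uniform point of $[0,1]$. Keep it if it is at most $z$, and otherwise replace it by $z$ or by $1$ with equal probability. Then $\pi_z$ has an atom of mass $(1-z)/2$ at $z$, and direct integration gives its utility curve:
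\begin{equation}\label{eq:pi}
U(t)=\tfrac12-t(1-t)+(1-t)(t-z)_+ .
\end{equation}

We use two rules to choose a random target $Z$. Both take a length $g\in\{2^{-1},\dots,2^{-(\Lambda-1)}\}$ as input. Put
\[
r=\lceil\sqrt\Lambda\log\Lambda\rceil,\qquad k=2^r,\qquad \lambda=4\ln(1+e^2k),\qquad K=32\Lambda .
\]

\begin{trule}[Scan]\label{r:scan}
For $y\in[0,\frac12]$ let $d(y)=y-\max(\{0\}\cup\{x_i:x_i<y\})$. Let $\psi(d)=\frac\lambda g e^{\lambda(d/g-1/2)}$ for $d\ge g/2$, and $\psi(d)=0$ otherwise. Set
\[
\Psi(y)=1+\int_0^y\psi(d(t))\,dt .
\]
Draw $\theta$ uniformly from $[0,\lambda/2]$. Let $Z$ be the least $y\le\frac12$ with $\ln\Psi(y)\ge\theta$, or $Z=1$ if there is none.
\end{trule}

For the second rule, divide $[0,\frac12)$ into half-open \emph{cells} of length $g/4$. There are at most $2^\Lambda$ cells. A cell is \emph{empty} if it contains no report. The \emph{blocks} of scale $u$ are the intervals $B_p=[p\,2^ug/4,\,(p+1)2^ug/4)$ for $p\ge0$.

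\begin{trule}[Bet]\label{r:bet}
Draw independently and uniformly a scale $u\in\{0,\dots,\Lambda-1\}$, a residue $c\in\{0,1,2,3\}$, a rank $j\in\{1,\dots,k\}$, and an integer $v$ with $|v|\le\lceil\log(K\Lambda)\rceil$.
\begin{enumerate}
\item Let $p$ be the least index with $p\equiv c\pmod 4$ such that $B_0\cup\dots\cup B_p$ contains at least $j$ empty cells. If there is none, set $p=\infty$ and return $Z=1$.
\item Let $q=\max(1,\ j-\#\{\text{empty cells in }B_0\cup\dots\cup B_{p-1}\})$ and $m=\lceil2^vq\rceil$. Let $H$ be the set of empty cells in $B_{p+2}\cup B_{p+3}$.
\item Identify the closure $I$ of $B_{p+1}\cup\dots\cup B_{p+4}$ affinely with $[0,1]$. In this coordinate, for a cell $C$ with center $\tau_C$, let $h_C(\tau)=|\tau-\tau_C|-|C|/2$. Let $\Phi_{m,H}(\tau)$ be $1/m$ times the sum of the $\min(m,|H|)$ largest values $h_C(\tau)$, $C\in H$. Put
\[
\Gamma(\tau)=\frac\tau2-\frac{\tau(1-\tau)}6\,\big(2-\Phi_{m,H}(\tau)\big).
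\]
Draw a point $\zeta\in I$ from the law with $\E(\tau-\zeta)_+=\Gamma(\tau)$ for $\tau\in[0,1]$. Convert it to the original coordinate and return $Z=\min(\zeta,1)$.
\end{enumerate}
\end{trule}

The law in Step 3 exists. Indeed, $\Phi=\Phi_{m,H}$ is a maximum of sums of convex functions, so it is convex. Also $|\Phi|\le1$ and $|\Phi'|\le1$. Hence, as measures,
\[
\Gamma''=\tfrac23-\tfrac13\Phi+\tfrac13(1-2\tau)\Phi'+\tfrac16\tau(1-\tau)\Phi''\ \ge\ \tfrac16\tau(1-\tau)\Phi''\ \ge\ 0 .
\]
Further, $\Gamma(0)=0$, $\Gamma'(0)\ge0$ and $\Gamma'(1)\le1$. So the right derivative of $\Gamma$ on $[0,1)$ is the distribution function of a suitable $\zeta$. Since $\Gamma(1)=\frac12$, the mean of $\zeta$ is always the midpoint of $I$.

If $|H|\le m$, then $\Phi'$ jumps by $2/m$ at each $\tau_C$, and $\tau_C\in[\frac14,\frac34]$. Therefore
\begin{equation}\label{eq:atom}
|H|\le m\quad\Longrightarrow\quad \Pr[\zeta=\tau_C]\ge\frac1{16m}\ \text{ for each }C\in H .
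\end{equation}

\begin{mechanism}\label{mec}
With probability $\frac12$, reflect the segment about its midpoint. Draw $g$ uniformly from $\{2^{-1},\dots,2^{-(\Lambda-1)}\}$. Obtain $Z$ from Rule~\ref{r:scan} or Rule~\ref{r:bet}, with probability $\frac12$ each. Draw the facility from $\pi_Z$, and undo the reflection if there was one.
\end{mechanism}

\begin{lemma}\label{lem:sp}
Mechanism~\ref{mec} is SP.
\end{lemma}

\begin{proof}
Fix the reflection, $g$ and the rule, and consider an agent at $x$. By \eqref{eq:pi}, it suffices to show that a misreport cannot increase $\E(x-Z)_+$. Primes denote quantities after the misreport.

In Rule~\ref{r:scan}, the truthful report does not affect $d(y)$ for $y\le x$, and a false report can only decrease it. As $\psi$ is nondecreasing, the misreport cannot increase $\Psi$ up to $x$. Hence $Z'\ge\min(Z,x)$ for every $\theta$.

In Rule~\ref{r:bet}, fix $u,c,j,v$. Truncation at $1$ does not affect $(x-Z)_+$. The only cell that can become empty is the agent's own.

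\emph{Case $p'<p$.} The agent's cell lies in $B_0\cup\dots\cup B_{p'}$, so $(x-Z')_+=0$.

\emph{Case $p'>p$.} Then $p'\ge p+4$, so $Z'\ge Z$.

\emph{Case $p'=p<\infty$.} If $x$ is not interior to $I$, then $\E(x-Z)_+$ depends only on $x$ and the midpoint of $I$, and is unchanged. Otherwise the agent's cell is not in $B_0\cup\dots\cup B_p$, so $q'\ge q$ and $m'\ge m$. At $x$, the function $h_C$ is nonpositive for the agent's own cell and nonnegative for all other cells. So deleting the agent's own cell from $H'$ does not decrease $\Phi_{m',H'}$ at $x$, and it leaves a subset of $H$. For nonnegative values, the average of the $m$ largest (padded with zeros) is nondecreasing in the set and nonincreasing in $m$. Thus $\Phi_{m',H'}\le\Phi_{m,H}$ at $x$, and the misreport does not increase $\Gamma$ at $x$.
\end{proof}

\section{Upper Bound for the Minimum Utility}\label{sec:up}

\begin{theorem}\label{thm:up}
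Mechanism~\ref{mec} is an SP $O(\log^{3/2}n\cdot\log\log n)$-approximation for the minimum utility on $[0,1]$.
\end{theorem}

\begin{proof}
Strategyproofness is Lemma~\ref{lem:sp}. Let $n$ be large, and fix a reflection that puts an optimal location in $[0,\frac12]$. In this proof, a \emph{gap} is a component of $(0,\frac12)\setminus\{x_1,\dots,x_n\}$. The longest gap has length $g^*\ge\OPT/2$, and $\frac1{2(n+1)}\le g^*\le\frac12$. So one of the possible values of $g$ satisfies $g\le g^*<2g$. Fix this value, and note that $\OPT<4g$.

\medskip\noindent\textbf{Claim 1 (Few long gaps).}
If at most $k$ gaps are longer than $g/2$, then with probability at least $\frac18$ Rule~\ref{r:scan} returns a point $Z\le\frac12$ at distance at least $g/\lambda$ from all agents.

\emph{Proof of Claim 1.}
A gap of length $g/2+tg/\lambda$, with $t\ge0$, increases $\Psi$ by $e^t-1$. The longest gap has $t\ge\lambda/2$, so $Z\le\frac12$ always. The gaps with $t\le2$ add at most $e^2k$ to $\Psi$. By concavity they add at most $\ln(1+e^2k)=\lambda/4$ to $\ln\Psi$. Hence, with probability at least $\frac12$, $Z$ lies in a gap with $t>2$.

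In such a gap, the part preceding the final stretch of length $g/\lambda$ accounts for a fraction $(e^{t-1}-1)/(e^t-1)\ge\frac14$ of the increase of $\Psi$. This part comes first and $\ln$ is concave, so it also carries at least a quarter of the probability that $Z$ falls in the gap. Finally, $\Psi$ increases only at distance at least $g/2\ge g/\lambda$ from the left end of a gap. This proves the claim.

\medskip\noindent\textbf{Claim 2 (Many long gaps).}
If more than $k$ gaps are longer than $g/2$, then with probability $\Omega(r/(\Lambda\log^2\Lambda))$ Rule~\ref{r:bet} returns the center of an empty cell.

\emph{Proof of Claim 2.}
Each such gap contains a cell. Call the $k$ leftmost empty cells \emph{marked}, and number them $1,\dots,k$ from the left. For a marked cell $j$ and a scale $u$, let $p_u$ be the index of its block. Let $q_u$ and $\bar q_u$ be its ranks from the left and from the right among the marked cells of that block. Let $S_u$ be the number of marked cells in blocks $p_u,\dots,p_u+3$. Call $j$ \emph{regular} if
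\[
\min(q_u,\bar q_u)\ge S_u/K\qquad\text{for all }0\le u<\Lambda .
\]
At a given scale, at most $2S_u/K$ cells of a block violate this inequality. Summing over blocks gives at most $8k/K$ violations per scale, and at most $k/4$ in total. So at least $k/4$ of the cells $j\le k/2$ are regular. Fix one.

For $0\le u\le\Lambda$, let $R_u$ count the marked cells from $j$ to the end of block $p_u+1$ of scale $u$. Then $R_0\le2$ and $R_\Lambda=k-j+1>k/2$. Block $p_{u+1}+1$ of scale $u+1$ ends where block $p_u+2$ or block $p_u+3$ of scale $u$ ends. Therefore
\[
\bar q_u\le R_u\le R_{u+1}\le S_u\le K\bar q_u\le KR_u .
\]
Call $u$ \emph{growing} if $R_{u+1}>(1+1/\Lambda)R_u$. The other scales together increase $R_u$ by a factor of at most $e$. So at least $(\ln(k/4)-1)/\ln K$ scales are growing. After discarding the last two, $\Omega(r/\log\Lambda)$ of them remain.

Take a remaining scale $u$ and the residue $c\equiv p_u$. The rule then uses $p=p_u$ and $q=q_u$. Since two later scales are growing, $R_{u+2}<R_\Lambda$. Thus cell $k$ lies beyond block $p_u+3$, and all cells of $H$ are marked. Consequently
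\[
\frac q{K\Lambda}\le\frac{S_u}{K\Lambda}\le\frac{R_u}\Lambda\le R_{u+1}-R_u\le|H|\le S_u\le Kq .
\]
So one of the $O(\log\Lambda)$ values of $v$ gives $|H|\le m\le2|H|$. By \eqref{eq:atom}, the rule then returns the center of an empty cell with probability at least $\frac1{32}$. Multiplying the probabilities of the choices of $j,u,c,v$ proves the claim.

\medskip
The center of an empty cell is at distance at least $g/8$ from all agents. We have $\lambda=O(r)$ and $r/(\Lambda\log^2\Lambda)\ge1/r$. So in both cases one of the rules satisfies
\[
\E\big[\mathbf 1_{Z\le1/2}\,\min\nolimits_i|x_i-Z|\big]=\Omega(g/r).
\]
The mechanism picks this reflection, this $g$ and this rule with probability at least $1/(4\Lambda)$. When $Z\le\frac12$, it places the facility at $Z$ with probability at least $\frac14$. Hence $\ALG=\Omega(\OPT/(\Lambda r))$.
\end{proof}

\section{Lower Bound for the Minimum Utility}\label{sec:low}

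We next show that the exponent $3/2$ is optimal.

\begin{theorem}\label{thm:low}
There is an absolute constant $c_*>0$ such that, for all sufficiently large $n$, no randomized SP mechanism for $n$ agents on $[0,1]$ has an approximation ratio better than $c_*\log^{3/2}n/\log\log n$ for the minimum utility.
\end{theorem}

Throughout this section, $n$ is large and $f$ is an SP $\rho$-approximation. We may assume $\rho\le\Lambda^2$. Permuting the agents at random preserves both SP and the ratio, so we may also assume that $f$ is anonymous. All constants in $O(\cdot)$ are absolute. Set
\begin{gather*}
\kappa=2^{\lceil3\log\Lambda\rceil},\qquad R=\lfloor\sqrt\Lambda/20\rfloor,\qquad L=\Big\lfloor\frac\Lambda{100\log\kappa}\Big\rfloor,\qquad \eps=2^{-3R},\\
\omega=\kappa^{L+1},\qquad W_i=\omega\,\eps^{-1-4i},\qquad V_\ell=\kappa^{3(\ell-1)}W_{2R+1},\qquad N=2\kappa V_L .
\end{gather*}
Then $\log N\le4L\log\kappa+24R^2+15R\le\Lambda/10+O(\sqrt\Lambda)$, so $N^8\le n$. Also $1/N\le\eps\le2^{-R}\le1/\kappa=o(1/\rho)$. We rescale the segment to $[0,N]$.

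\subsection{Configurations}

\emph{Lattice points} are multiples of $\omega$. At each lattice point $z\in[0,N)$ and for each \emph{level} $j\in\{1,\dots,L\}$ there is a \emph{site} $[z+\kappa^j,z+2\kappa^j]$. The sites are disjoint. An \emph{anchor} is an integer of $[0,N]$ that is not interior to a site. Lattice points and endpoints of sites are anchors.

A \emph{configuration} $T$ is a set of integers of $[0,N]$ that are not anchors. It defines a random profile: one agent stands at each integer outside $T$, and the remaining \emph{free} agents stand at independent uniformly random anchors. The set of occupied points is not random. Let $U_T$ be the utility curve of the resulting facility location, averaged over the free agents. The following lemma is our only use of strategyproofness.

\begin{lemma}\label{lem:basic}
Let $T$ and $C$ be configurations.
\begin{enumerate}
\item[(i)] $U_{T\cup\{z\}}(z)\le U_T(z)$ for every integer $z$ that is not an anchor.
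\item[(ii)] $U_{T\cup C}(x)\ge U_T(x)-1/N$ for every anchor $x$.
\item[(iii)] If $C\subseteq[x-d,x+d]$, then $U_{T\cup C}(x)\le U_T(x)+4d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $z\notin T$, the agent at $z$ can report a uniformly random anchor.

(ii) First let $C=\{z\}$ with $z\notin T$. Suppose there are $\alpha\le N+1$ anchors and $F\ge n-N$ free agents under $T\cup\{z\}$. Let $\widetilde U$ be the curve under $T\cup\{z\}$ conditioned on a specified free agent being at $x$. That agent can report $z$, so $\widetilde U(x)\ge U_T(x)$.

The conditioning reweights the law of the multiset of reports by $\alpha X/F$, where $X\sim\mathrm{Bin}(F,1/\alpha)$ is the number of free agents at $x$. This weight has mean $1$ and variance at most $\alpha/F$. By anonymity,
\[
|\widetilde U(x)-U_{T\cup\{z\}}(x)|\le N\sqrt{\alpha/F}\le N^{-2}.
\]
For general $C$, add its at most $N$ points one at a time.

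(iii) Add the points $z_1<\dots<z_t$ of $C\setminus T$ in this order, obtaining $T=T_0,T_1,\dots,T_t$. By (i) and the Lipschitz property, for $s\ge2$,
\[
U_{T_s}(z_s)\le U_{T_{s-1}}(z_s)\le U_{T_{s-1}}(z_{s-1})+z_s-z_{s-1}.
\]
Also $U_{T_1}(z_1)\le U_T(z_1)$. Hence $U_{T\cup C}(z_t)\le U_T(z_1)+2d$. Moving both arguments to $x$ costs at most $2d$ more.
\end{proof}

A \emph{cluster} is a configuration $C$ together with a lattice point $c$, its \emph{center}. Its \emph{radius} is the largest distance of its points from $c$. Given a configuration $T$, write $\Delta_{C|T}=U_{T\cup C}-U_T$. For a positive multiple $w$ of $\omega$, define
\[
a_w(C|T)=\frac{\Delta_{C|T}(c+w)}w,\qquad b_w(C|T)=\frac{\Delta_{C|T}(c-w)}w,\qquad m_w=a_w+b_w .
\]
Informally, $m_w$ is twice the probability that opening $C$ attracts to the vicinity of $c$. It is split into a part $a_w$ that benefits agents on the right and a part $b_w$ that benefits agents on the left.

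Let $\gamma_w(T,c)$ be twice the probability under $T$ that the facility lies in $(c-w,c+w)$. Since $U_{T\cup C}$ is convex, $\Delta_{C|T}$ is \emph{nearly convex} on $[c-w,c+w]$: moving the endpoints of a chord to the right decreases its slope by at most $\gamma_w(T,c)$.

Let $\eta\in\{\eps,1/\kappa\}$. The function $\Delta_{C|T}$ is $2$-Lipschitz. By Lemma~\ref{lem:basic}, it is $O(d)$ in absolute value at any anchor $x$ with $C\subseteq[x-d,x+d]$ and $d\ge1$. We obtain the following facts, which also hold with $b$ in place of $a$.

\begin{enumerate}
\item[(F1)] If $C$ has radius at most $\eta w$, then $-\eta\le a_w\le2+4\eta$. Changing $w$ by $O(\eta w)$ changes $a_w$ by $O(\eta)$.
\item[(F2)] Suppose that $C$ lies within $\eta u$ of $c'$, that $|c'-c|\le\eta w$, and that $[c'-u,c'+u]\subseteq[c-w,c+w]$. Then $a_u$ with center $c'$ exceeds $a_w$ with center $c$ by at most $O(\eta+\gamma_w(T,c))$.
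\item[(F3)] If $T$ is fixed and $c$ is uniform among the lattice points of an interval of length at least $w/\eps$, then $\E\gamma_w(T,c)=O(\eps)$.
\end{enumerate}
For (F2), compare the chords over $[c',c'+u]$ and $[c',c+w]$. For (F3), note that any fixed point lies in $(c-w,c+w)$ with probability $O(\eps)$.

\subsection{Two Clusters}

The next lemma limits how two clusters can share the probability that they attract together.

\begin{lemma}\label{lem:two}
Let $C_1,C_2$ be clusters of radius at most $\eta u$ with centers $c_1$ and $c_2=c_1+w$, where $w\ge u$. Give $C=C_1\cup C_2$ a center $c$, and suppose that $C$, $c_1$ and $c_2$ lie within $\eta W$ of $c$. Write $X\lesssim X'$ for $X\le X'+O(\eta+\gamma_W(T,c))$. Put
\[
a=a_W(C|T),\quad a_1=a_u(C_1|T\cup C_2),\quad a_2=a_u(C_2|T\cup C_1),
\]
and define $b,b_1,b_2$ likewise. Put $A(t)=a_t(C_1|T)$ and $B(t)=b_t(C_2|T)$. Then
\begin{align}
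a_1+b_1+a_2+b_2&\lesssim a+b,\label{eq:sum}\\
a_1+a_2&\lesssim a+2\big(B(2w)-B(w)\big),\label{eq:conv}\\
a_2+b_1&\lesssim a+b-A(w)-B(w),\label{eq:inner}\\
a_2+b_2+A(w)&\lesssim a+b .\label{eq:chain}
\end{align}
The mirror images of these inequalities also hold.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{C|T}$ and $\Delta_i=\Delta_{C_i|T}$, and let $G[x,y]$ denote the slope of the chord of $G$ over $[x,y]$. The functions $\Delta_1$ and $\Delta-\Delta_2$ are $O(\eta u)$ at $c_1$. The functions $\Delta_2$ and $\Delta-\Delta_1$ are $O(\eta u)$ at $c_2$. Also $\Delta(c_2)=O(\eta W)$. So, up to $O(\eta)$,
\begin{gather*}
\Delta_1[c_1,c_2]=A(w),\qquad \Delta[c_1,c_2]=A(w)-B(w),\qquad \Delta[c_2,c+W]=a,\\
a_2=(\Delta-\Delta_1)[c_2,c_2+u],\qquad b_2=(\Delta_1-\Delta)[c_2-u,c_2].
\end{gather*}
Define $\sigma_1=\Delta_1[c_2,c_2+u]-A(w)$. We have $\Delta_1[c_2,c_2+w]=2A(2w)-A(w)$. Near convexity of $\Delta_1$ therefore gives
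\[
0\lesssim\sigma_1\lesssim2\big(A(2w)-A(w)\big),\qquad \Delta_1[c_2-u,c_2]\lesssim A(w)+\sigma_1 .
\]
Near convexity of $\Delta$ gives $\Delta[c_2,c_2+u]\lesssim a$ and $A(w)-B(w)\lesssim\Delta[c_2-u,c_2]$. Hence
\[
a_2\lesssim a-A(w)-\sigma_1,\qquad b_2\lesssim B(w)+\sigma_1 .
\]
By symmetry there is $\sigma_2$ with $0\lesssim\sigma_2\lesssim2(B(2w)-B(w))$ and
\[
b_1\lesssim b-B(w)-\sigma_2,\qquad a_1\lesssim A(w)+\sigma_2 .
\]
Adding the relevant bounds yields \eqref{eq:sum}--\eqref{eq:inner}. For \eqref{eq:chain}, we have $a_2+b_2+A(w)\lesssim a+B(w)$, and $B(w)\lesssim b$ because $0\lesssim b_1$ and $0\lesssim\sigma_2$.
\end{proof}

\subsection{One Level}

Put $\mu=R/(200\rho)$, and note that $1/\kappa=o(\mu)$.

\begin{lemma}\label{lem:one}
Let $1\le j\le L$ and $W=W_{2R+1}$. Let $c_0$ be a lattice point with $[c_0-W,c_0+W]\subseteq[0,N]$. Suppose that $T$ uses only sites of levels below $j$ and that $\gamma_W(T,c_0)\le2/\kappa$. Then some cluster $C$ with center $c_0$ and radius at most $\eps W$, using only sites of level $j$, has $m_W(C|T)\ge\mu$.
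\end{lemma}

\begin{proof}
Let $M$ be the maximum of $m_W(C|T)$ over these clusters. Put $g=\kappa^j$ and $\nu=R/4$. We construct a random cluster for which $\E\,\OPT=\Omega(g)$ and $\E\,\ALG=O(gM/R+g/\kappa)$.

\medskip\noindent\emph{Random trees.}
A tree of height $i$ with center $c$ is the following random cluster.
\begin{itemize}
\item For $i=0$ (a leaf), identify the level-$j$ site at $c$ with $[0,g]$. Draw integers $0\le s<t\le g$ with probability $P(s,t)$ proportional to $e^{-\nu(t-s)/g}$. The cluster consists of the integers in $(s,t)$.
\item For $i\ge1$, draw \emph{offsets} $\xi_1,\xi_2$ uniformly from the lattice points of $[0,W_{i-1}/\eps)$. Draw $D$ uniformly from $\{D_0,2D_0,\dots,2^{R-1}D_0\}$, where $D_0=W_{i-1}/\eps^2$. Let $C_1$ and $C_2$ be trees of height $i-1$ with centers $c+\xi_1$ and $c+D+\xi_2$. With probability $\frac12$ the node is \emph{unary} and its cluster is $C_1$. Otherwise it is \emph{binary} and its cluster is $C_1\cup C_2$.
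\end{itemize}
All choices are independent. A tree of height $i$ has radius at most $\eps W_i$, and distinct leaves use distinct sites. We use heights at most $2R$, and we draw the center of the root uniformly from the lattice points of $[c_0,c_0+W_{2R}/\eps)$. The whole tree then lies within $\eps W$ of $c_0$.

For a node $v$ of height $i$, let $C_v$ be its cluster, and let $T_v$ be the union of $T$ and all leaves not below $v$. Put $a_v=a_{W_i}(C_v|T_v)$, and define $b_v$ and $m_v$ likewise. By (F2),
\begin{equation}\label{eq:root}
m_{\rm root}\le M+O(1/\kappa).
\end{equation}

Regard the offset of $v$ as part of its subtree, and condition on all choices outside that subtree. Then $T_v$ is fixed, and the center of $v$ is uniform on the lattice points of an interval of length at least $W_i/\eps$. This has two consequences.
\begin{enumerate}
\item[(a)] By (F3), the errors in (F2) and in Lemma~\ref{lem:two} at $v$ have expectation $O(\eps)$. At a binary node we apply that lemma with $\eta=\eps$, with $W_{i-1}$ and $W_i$ as its $u$ and $W$, and with $w=(1+O(\eps))D$.
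\item[(b)] A shift by at most $\eps W_i$ changes the law of the center by $O(\eps)$ in total variation. So for each value of $D$, both $C_1$ and $C_2$ have, up to $O(\eps)$ in total variation, the law of a tree of height $i-1$ placed at the random center of $v$.
\end{enumerate}
The quantities to which we apply (b) are bounded, by (F1). There are at most $2^{2R+1}$ nodes, so errors of $O(\eps)$ per node sum to $O(2^{-R})=O(1/\kappa)$.

\medskip\noindent\textbf{Claim 1 (From a node to its leaves).}
For a node $v$, with sums taken over the leaves $z$ below it,
\[
\E\sum_z m_z\le\E m_v+O(1/\kappa),\qquad \E\sum_z a_z\le\E\Big[a_v+\frac2Rm_v\Big]+O(1/\kappa).
\]
The second inequality also holds with $b$ in place of $a$.

\emph{Proof of Claim 1.}
We show that passing from a node $v$ of height $i\ge1$ to the sum over its children increases neither $\E m$ nor $\E[a+\frac2Rm]$ by more than $O(\eps)$. Iterating this and using $m_z\ge-2\eps$ proves the claim.

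Suppose $v$ is unary with child $v'$, and let $X=\E[b_v-b_{v'}\mid v\text{ unary}]$. By (F2), $X\ge-O(\eps)$, and $a$ increases by at most $O(\eps)$ in expectation. So $m$ decreases by at least $X-O(\eps)$ in expectation.

Suppose $v$ is binary. By \eqref{eq:sum}, $m$ increases by at most $O(\eps)$ in expectation. By \eqref{eq:conv} and (F1), the expected increase of $a$ is at most
\[
2\,\E\big[b_{2D}(C_2|T_v)-b_D(C_2|T_v)\big]+O(\eps).
\]
By (b) we may replace $C_2$ with $C_1$, which is independent of $D$. The average over $D$ then telescopes, and by (F2) the bound becomes
\[
\frac2R\,\E\big[b_{2^RD_0}(C_1|T_v)-b_{D_0}(C_1|T_v)\big]+O(\eps)\ \le\ \frac2RX+O(\eps).
\]
The two cases are equally likely, so the terms $\frac2RX$ cancel. For $b$, use the mirror image of \eqref{eq:conv}. There the telescoping term already involves $C_1$, and the rest is identical.

\medskip\noindent\textbf{Claim 2 (The value of a leaf).}
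Let $Q_z$ be the contribution of the gap $(s,t)$ of a leaf $z$ to $\ALG$. Then
\[
\E Q_z\le g\,\E\big[m_z/\nu+\min(a_z,b_z)\big]+O(\eps g).
\]

\emph{Proof of Claim 2.}
Fix $T_z$ and the center $c$ of the leaf, and let $\gamma=\gamma_{W_0}(T_z,c)$. Let $\Delta_{s,t}$ be the change in the utility curve caused by opening $(s,t)$. The site lies within $\eps W_0$ of $c$. By near convexity, all slopes of $\Delta_{s,t}$ on the site lie in $[-\bar b_{s,t},\bar a_{s,t}]$. Here $\bar a_{s,t}$ and $\bar b_{s,t}$ are the values of $a_z$ and $b_z$ for this gap plus a common term $O(\eps+\gamma)$, chosen large enough that both are nonnegative. Both ends of the site are anchors, so Lemma~\ref{lem:basic}(ii) gives
\[
\Delta_{s,t}\ge-g\min(\bar a_{s,t},\bar b_{s,t})-1/N\quad\text{on the site}.
\]

Next, $\Delta_{s,s+1}=0$. For $t\ge s+2$, Lemma~\ref{lem:basic}(i) gives $\Delta_{s,t}(t-1)\le\Delta_{s,t-1}(t-1)$. By induction,
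\[
\Delta_{s,t}(t)\le\sum_{s<t'\le t}\bar a_{s,t'}.
\]
Since $\nu\le g$, we have $\sum_{t\ge t'}P(s,t)\le P(s,t')/(1-e^{-\nu/g})\le(2g/\nu)P(s,t')$. Hence $\E\Delta_{s,t}(t)\le(2g/\nu)\E\bar a_{s,t}$. Symmetrically, $\E\Delta_{s,t}(s)\le(2g/\nu)\E\bar b_{s,t}$.

Now apply \eqref{eq:tent} to the curve $U_{T_z}+\Delta_{s,t}$. The term $U_{T_z}$ contributes at most $\gamma g$. The claim follows from the bounds on $\Delta_{s,t}$ and from $\E\gamma=O(\eps)$.

\medskip\noindent\emph{The hard instance.}
Draw $h$ uniformly from $\{R+1,\dots,2R\}$. Add to $T$ a tree of height $h$, conditioned on its root being binary. Call the children of the root $1$ and $2$.

Let $F_h$ be $\E m_{\rm root}$ for an unconditioned tree of height $h$. Let $F_h^{\rm un}$ and $F_h^{\rm bin}$ be its values given a unary and a binary root, so that $F_h^{\rm un}+F_h^{\rm bin}=2F_h$. By (F2) and (b), $F_h^{\rm un}\ge F_{h-1}-O(\eps)$. For the same reasons, the term $A(w)+B(w)$ in \eqref{eq:inner} has expectation at least $F_{h-1}-O(\eps)$. Thus
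\[
\E[a_2+b_1\mid h]\le F_h^{\rm bin}-F_{h-1}+O(\eps)\le2(F_h-F_{h-1})+O(\eps).
\]
Averaging over $h$ and using \eqref{eq:root} gives $\E[a_2+b_1]\le2M/R+O(1/\kappa)$. By \eqref{eq:sum} and \eqref{eq:root}, $\E[m_1+m_2]\le M+O(1/\kappa)$.

Bound $\min(a_z,b_z)$ by $b_z$ for the leaves below child $1$, and by $a_z$ for those below child $2$. Claim 1 yields
\[
\E\sum_z\min(a_z,b_z)\le\frac{4M}R+O(1/\kappa),\qquad \E\sum_zm_z\le M+O(1/\kappa).
\]
Every gap between agents that does not belong to a leaf has length at most $g/\kappa$. So Claim 2 gives
\begin{equation}\label{eq:alg}
\E\,\ALG\le g\Big(\frac{8M}R+O(1/\kappa)\Big).
\end{equation}

It remains to bound $\OPT$ from below. The number of leaves is at least the size of generation $R$ of a branching process with one or two children, equally likely. This size has mean $(3/2)^R$ and second moment at most $\frac43(3/2)^{2R}$. By the Paley--Zygmund inequality, it is at least $\frac12(3/2)^R$ with probability at least $\frac3{16}$.

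At least a quarter of the pairs $(s,t)$ have $t-s\ge g/2$. So each leaf independently has such a gap with probability at least $e^{-R/4}/4$. Since $3/2>e^{1/4}$, for large $n$ some leaf has one with probability at least $\frac16$. Hence $\E\,\OPT\ge g/24$.

Comparing with \eqref{eq:alg} gives $8M/R+O(1/\kappa)\ge1/(24\rho)$. As $1/\kappa=o(1/\rho)$, we conclude that $M\ge\mu$.
\end{proof}

\subsection{All Levels}

Finally, we show that the probabilities attracted at different levels add up.

\begin{lemma}\label{lem:all}
Let $1\le\ell\le L$, and let $c$ be a lattice point with $[c-V_\ell,c+V_\ell]\subseteq[0,N]$. Suppose that $T$ uses only levels at most $L-\ell$ and that $\gamma_{V_\ell}(T,c)\le2/\kappa$. Then some cluster $C$ with center $c$ and radius at most $V_\ell/\kappa$ has $m_{V_\ell}(C|T)\ge\ell\mu/4$.
\end{lemma}

\begin{proof}
For $\ell=1$, apply Lemma~\ref{lem:one} with $j=L$. Assume the statement for $\ell$, and let $T$ and $c$ satisfy the hypotheses for $\ell+1$.

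Lemma~\ref{lem:one} with $j=L-\ell$ gives a cluster $C_1$ with center $c$, radius at most $V_1/\kappa$, and $m_{V_1}(C_1|T)\ge\mu$. Suppose that $a_{V_1}(C_1|T)\ge\mu/2$. Otherwise $b_{V_1}(C_1|T)\ge\mu/2$, and we argue in the same way to the left of $c$.

The open intervals of radius $V_\ell$ about the points $c+2iV_\ell$, $1\le i\le\kappa$, are disjoint. So one of these points, say $c_2$, has $\gamma_{V_\ell}(T\cup C_1,c_2)\le2/\kappa$. The induction hypothesis, applied to $T\cup C_1$, gives a cluster $C_2$ with center $c_2$, radius at most $V_\ell/\kappa$, and $m_{V_\ell}(C_2|T\cup C_1)\ge\ell\mu/4$.

The union $C=C_1\cup C_2$ lies within $(2\kappa+1)V_\ell\le V_{\ell+1}/\kappa$ of $c$. Apply Lemma~\ref{lem:two} with $\eta=1/\kappa$, $u=V_\ell$ and $W=V_{\ell+1}$. By (F2), $A(w)\ge\mu/2-O(1/\kappa)$. Then \eqref{eq:chain} gives
\[
m_{V_{\ell+1}}(C|T)\ge\frac{\ell\mu}4+\frac\mu2-O(1/\kappa)\ge\frac{(\ell+1)\mu}4 .\qedhere
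\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Divide $[0,N]$ into $\kappa$ intervals of radius $V_L$. The center $c$ of one of them has $\gamma_{V_L}(\emptyset,c)\le2/\kappa$. Lemma~\ref{lem:all} with $\ell=L$ and $T=\emptyset$ gives a cluster with $m_{V_L}\ge L\mu/4$. By (F1), $m_{V_L}\le5$. Therefore
\[
\rho\ \ge\ \frac{RL}{4000}\ =\ \Omega\Big(\frac{\log^{3/2}n}{\log\log n}\Big).\qedhere
\]
\end{proof}

\section{Conclusion}

For one obnoxious facility on a segment, the best ratio of a randomized SP mechanism for the expected minimum utility is $(\log n)^{3/2+o(1)}$. In both bounds, a factor of about $\log n$ comes from the unknown length of the longest gap. The remaining factor of about $\sqrt{\log n}$ comes from having many gaps of similar length.

Our bounds differ by a factor $O((\log\log n)^2)$, and we have not determined whether the exact order is $\log^{3/2}n$. It also remains to decide whether a group strategyproof mechanism can match the lower bound.

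\begin{thebibliography}{99}

\bibitem{ABFR} B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en. Competitive non-preemptive call control. In \emph{SODA}, 1994.

\bibitem{AB} E.~M. Azevedo and E.~Budish. Strategy-proofness in the large. \emph{Review of Economic Studies}, 86(1), 2019.

\bibitem{BT} Z.~Barak and I.~Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

\bibitem{CW} R.~V. Chacon and J.~B. Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, 1976.

\bibitem{CLW} H.~Chan, J.~Lin, and C.~Wang. Obnoxious facility location problems: Strategyproof mechanisms optimizing $L_p$-aggregated utilities and costs. arXiv:2512.18620, 2025.

\bibitem{CYZ} Y.~Cheng, W.~Yu, and G.~Zhang. Strategy-proof approximation mechanisms for an obnoxious facility game on networks. \emph{Theoretical Computer Science}, 497, 2013.

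\bibitem{Dru} A.~Drucker. High-confidence predictions under adversarial uncertainty. In \emph{ITCS}, 2012.

\bibitem{FS} I.~Feigenbaum and J.~Sethuraman. Strategyproof mechanisms for one-dimensional hybrid and obnoxious facility location models. arXiv:1412.3414, 2014.

\bibitem{IN} K.~Ibara and H.~Nagamochi. Characterizing mechanisms in obnoxious facility game. In \emph{COCOA}, 2012.

\bibitem{Lam} A.~Lam, H.~Aziz, B.~Li, F.~Ramezani, and T.~Walsh. Proportional fairness in obnoxious facility location. arXiv:2301.04340, 2023.

\bibitem{LPS} F.~Li, C.~G. Plaxton, and V.~B. Sinha. The obnoxious facility location game with dichotomous preferences. arXiv:2109.05396, 2021.

\bibitem{MP} M.~Ma and B.~Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.

\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

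\bibitem{YMZ} D.~Ye, L.~Mei, and Y.~Zhang. Strategy-proof mechanism for obnoxious facility location on a line. In \emph{COCOON}, 2015.

\end{thebibliography}

\end{document}
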